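# Constraints on marginalized DAGs with shared mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Markov model accounts for every equality constraint on a discrete margin of a DAG model, provided that the conditional distributions in the DAG are unrelated to one another (Evans, 2018). We remove this proviso. Three axioms generate all polynomial constraints under any pattern of shared mechanisms, context-specific independences and structural zeros. Under a combinatorial condition, the constraints are just the nested ones together with equalities between kernels, and they define a curved exponential family of known dimension. This covers every time-homogeneous dynamic network, plate models with unit effects, and symmetric networks. Evans's theorem is the case in which nothing is shared.

## 1 Introduction

What can we test about a causal system in which the same mechanism acts twice?

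**Example 1.1.** A patient receives a treatment $X_1$ and responds with $X_2$. A second treatment $X_3$ is chosen in the light of $X_2$, and the response is $X_4$. All four variables are binary, and both responses depend on an unmeasured $U$. Thus

$$p(x)=p(x_1)\,p(x_3\mid x_2)\,q(x_2,x_4\mid x_1,x_3),\qquad q(y,y'\mid a,a')=\mathbb E\big[f(y\mid a,U)\,g(y'\mid a',U)\big].$$

If $f$ and $g$ are unrelated, the equality constraints are $X_1\perp\!\!\!\perp X_3\mid X_2$ and the Verma constraint, and the dimension is 11. If the patient responds by the same law on both occasions, then $f=g$, and we also have

$$q(y,y'\mid a,a')=q(y',y\mid a',a).\tag{1}$$

Is there anything else? We will see that there is not, and that the dimension is now 8.

### Earlier work

Constraints beyond conditional independence go back to Robins (1986) and Verma and Pearl (1990). Tian and Pearl (2002) generate them by marginalizing and by factorizing into districts. These two rules define the nested Markov model (Richardson et al., 2023), which for discrete variables is a curved exponential family (Evans and Richardson, 2019).

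The closest result to ours is the theorem of Evans (2014, 2018) that the nested and marginal models have the same Zariski closure. Its proof perturbs the mechanisms separately, so as to leave the uniform distribution in every direction tangent to the nested model. This is impossible once mechanisms are shared. When $f=g$, Jensen's inequality gives $q(1,1\mid a,a)\ge P(X_2=1\mid X_1=a)^2$, and the uniform distribution lies on the boundary. The reduction to finitely many hidden states by Rosset et al. (2018) also fails under sharing, as their symmetric triangle example shows.

Several neighbouring problems have been studied. Duarte and Görgen (2020) treat shared mechanisms without hidden variables. Drton and Richardson (2008) and Lauritzen et al. (2018) combine bidirected models with symmetry. Gerhardus (2024) characterizes ancestral graphs for confounded time series. The principle that copies of a sub-network have equal distributions underlies the inflation method of Wolfe et al. (2019).

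One case of completeness under sharing is classical: the densities of connected graphs are algebraically independent (Whitney, 1932; Erdős et al., 1979). Proposition 5.3 extends that fact, and its proof adapts the method of homomorphism counts and disjoint unions (see Lovász, 2012). We know of no earlier completeness theorem for general hidden variable DAGs with shared mechanisms.

### Outline

Section 2 defines the models and Section 3 gives the axioms. Section 4 adds a copying rule to the nested model. Section 5 proves the two main theorems, and Section 6 applies them. Section 7 shows what can happen when the hypotheses of the second theorem fail.

## 2 Margins with Shared Mechanisms

Let $\mathcal D$ be a DAG with observed vertices $V$ and hidden vertices $U$. Hidden vertices may have parents. Each $v\in V$ takes values in $\mathfrak X_v=\{0,\dots,d_v-1\}$, where $d_v\ge2$. A **row** is a pair $(a,c)$ consisting of a vertex $a$ and a configuration $c$ of its observed parents.

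**Definition 2.1.** A **design** on $\mathcal D$ has two parts.

1. There is a finite set of **mechanisms**, each either hidden or visible. A mechanism $\mu$ has $r(\mu)\ge0$ arguments and a group $\Sigma_\mu$ of permutations of them. A visible mechanism also has a finite non-empty set $O_\mu$ of integer outputs, the smallest of which is its **reference output**.
2. Each row $(a,c)$ is assigned a mechanism $\mu$ and a list of $r(\mu)$ hidden parents of $a$. If $a\in U$ then $\mu$ is hidden. If $a\in V$ then $\mu$ is visible and $O_\mu\subseteq\mathfrak X_a$.

An **interpretation** consists of a measurable space $\Omega$ and, for each $\mu$, a probability kernel $\theta_\mu(\cdot\mid\omega_1,\dots,\omega_{r(\mu)})$ that is invariant under $\Sigma_\mu$. The arguments lie in $\Omega$. The kernel is a distribution on $\Omega$ if $\mu$ is hidden, and on $O_\mu$ if $\mu$ is visible.

Generate the vertices in a topological order, each by the mechanism of its current row. The resulting distributions of $X_V$, over all interpretations, form the **marginal model** $\mathcal M$.

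Using one mechanism at several vertices expresses sharing. Using it in several rows of one vertex, or omitting a hidden parent from a row, expresses context-specific independence (Boutilier et al., 1996). Taking $O_\mu\ne\mathfrak X_v$ expresses structural zeros or determinism.

A design is **full** if every row lists all hidden parents of its vertex, and $O_\mu=\mathfrak X_v$ in every row of an observed vertex $v$. It is **free** if, in addition, different rows have different mechanisms and all the groups are trivial. The free design gives the usual marginal model.

We say that vertices with ordered parents **share a table** if their rows use the same mechanism exactly when their lists of observed parent values agree. The arguments are the hidden parents, in order, and the groups are trivial.

## 3 Three Axioms

**Definition 3.1.** A **pattern** $F$ is a finite set of nodes, each carrying a mechanism; a node is hidden or visible according to its mechanism. A node with mechanism $\mu$ has a list of $r(\mu)$ hidden nodes as arguments, taken up to $\Sigma_\mu$. A visible node also has an output in $O_\mu$. The directed graph with an arrow from each argument to its node must be acyclic.

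Connectedness refers to this graph, ignoring directions. A **matching** between two patterns is a bijection of nodes that preserves mechanisms and argument lists. It is an **isomorphism** if it also preserves outputs.

Given an interpretation, generate the nodes of $F$ in order, and let $\pi(F)$ be the probability that every visible node produces its stated output.

Each $x\in\mathfrak X_V$ selects one row at every vertex. If some $x_v$ is not an output of the selected mechanism, then $x$ is **forbidden** and $p(x)=0$. Otherwise $x$ defines a pattern $F_x$ on $V\cup U$, and $p(x)=\pi(F_x)$.

Consider the following axioms for a real function $q$ on patterns with $q(\emptyset)=1$.

1. **Ancestrality.** Summing $q(F)$ over the output of a visible node $i$ gives $q(F-i)$. If $i$ is hidden and is not an argument of any node, then $q(F)=q(F-i)$.
2. **Factorization.** For a disjoint union, $q(F\sqcup F')=q(F)\,q(F')$.
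3. **Copying.** If $F\cong F'$, then $q(F)=q(F')$.

Let $\mathcal E$ be the set of distributions that vanish at forbidden points and elsewhere equal $q(F_x)$, for some $q$ obeying the axioms. The function $\pi$ obeys them, so $\mathcal M\subseteq\mathcal E$.

### A normal form

Call a pattern **basic** if it is non-empty and connected, every hidden node is an argument of some node, and no visible node has its reference output. Take one indeterminate $\xi_B$ for each isomorphism class of basic patterns.

Let $I$ be the set of visible nodes of $F$ that have reference outputs. For $J\subseteq I$, let $o$ assign non-reference outputs to the nodes of $J$. Form $F^{J,o}$ by giving $J$ these outputs, deleting $I\setminus J$, and then repeatedly deleting hidden nodes that are not arguments. The components of $F^{J,o}$ are basic. Define

$$P_F(\xi)=\sum_{J\subseteq I}(-1)^{|J|}\sum_{o}\ \prod_{B\text{ a component of }F^{J,o}}\xi_B.\tag{2}$$

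**Lemma 3.2.** If $q$ obeys the axioms, then $q(F)$ is the value of $P_F$ at $\xi_B=q(B)$.

*Proof.* By Axiom 1, the value with a reference output at $i$ equals the value with $i$ deleted, minus the values with the other outputs at $i$. Apply this to each $i\in I$. Then remove unused hidden nodes by Axiom 1, and apply Axioms 2 and 3. ∎

## 4 The Nested Model with Copies

In this section the design is full. For $R\subseteq V$, let $\widehat R$ be the smallest set that contains $R$ and all hidden parents of its own members. The **tail** $T(R)$ is the set of observed parents of members of $\widehat R$. The **heads** of $R$ form the set $H(R)=R\setminus T(R)$.

The latent projection $\mathcal G$ has an edge $w\to v$ when $w\in T(\{v\})$, and an edge $v\leftrightarrow w$ when $v\neq w$ and $\widehat{\{v\}}$ meets $\widehat{\{w\}}$. The **districts** of $R$ are its components under bidirected edges within $R$.

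The **reachable** sets are those obtained from $V$ by repeatedly deleting a head or passing to a district. A reachable set with exactly one district is **intrinsic**.

The **nested model** $\mathcal N(\mathcal G)$ consists of the distributions $p$ for which there are strictly positive functions $q_R$ on $\mathfrak X_V$, indexed by reachable sets, such that $q_V=p$, $q_\emptyset=1$ and

- (N1) $q_R$ depends only on $x_{R\cup T(R)}$;
- (N2) $\sum_{x_h}q_R=q_{R\setminus\{h\}}$ for each $h\in H(R)$;
- (N3) $q_R=\prod_S q_S$, where $S$ ranges over the districts of $R$.

For positive distributions this is the usual recursive definition, because the kernel of a reachable set does not depend on how the set is reached (Evans and Richardson, 2019; Richardson et al., 2023).

The **coordinates** of such a system are the numbers $q_S(x)$, where $S$ is intrinsic, $x\in\mathfrak X_{S\cup T(S)}$, and $x_h\ne0$ for every head $h$. Write $\lambda$ for the vector of coordinates. The next lemma is a version of the Evans–Richardson parameterization.

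**Lemma 4.1.** There are polynomials $\Psi_{R,x}$ such that every real system satisfying (N1)–(N3), with $q_\emptyset=1$, has $q_R(x)=\Psi_{R,x}(\lambda)$. There is also a map $\varphi$, smooth on the positive orthant, such that $\lambda=\varphi(q_V)$ for every positive system.

*Proof.* Induct on $|R|$, and then on the number of heads with $x_h=0$. If $R$ has several districts, use (N3). If $R$ is intrinsic and some head has $x_h=0$, then (N2) expresses $q_R(x)$ through $q_{R\setminus\{h\}}(x)$ and values with fewer zero heads. The remaining values are coordinates.

For the second claim, fix a topological order. The initial segments $R_{\le v}$ and $R_{<v}$ of a reachable set $R$ are reachable, and their kernels are sums of $q_R$. If $v$ lies in the district $S$ of $R$, then (N3) gives
$$q_{R_{\le v}}/q_{R_{<v}}=q_{S_{\le v}}/q_{S_{<v}}.$$
The product of these ratios over $v\in S$ is $q_S$. So every kernel is obtained from $q_V$ by a fixed sequence of sums, products and ratios. ∎

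Let $F_{R,x}$ be the restriction of $F_x$ to $\widehat R$. It depends only on $x_{R\cup T(R)}$, and its components correspond to the districts of $R$. Changing $x_h$ for a head $h$ changes only the output of $h$. Hence $q_R(x)=\pi(F_{R,x})$ satisfies (N1)–(N3) under every interpretation.

**Definition 4.2.** The **nested model with copies**, $\mathcal N^*$, consists of those $p\in\mathcal N(\mathcal G)$ such that

$$q_S(x)=q_{S'}(x')\quad\text{whenever $S,S'$ are intrinsic and }F_{S,x}\cong F_{S',x'}.\tag{3}$$

**Definition 4.3.** A full design is **coherent** if, for all intrinsic $S,S'$ and all $x,x'$, every matching from $F_{S,x}$ to $F_{S',x'}$ takes each vertex of $S\setminus H(S)$ to a vertex of $S'\setminus H(S')$ with the same output.

The inverse of a matching is a matching, so in a coherent design heads are also taken to heads.

## 5 Results

### Main results

A bar denotes Zariski closure in $\mathbb R^{\mathfrak X_V}$. The first theorem says that no fourth axiom is ever needed.

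**Theorem 5.1.** Take any design, any patterns $F_1,\dots,F_s$ and any real polynomial $f$. The following are equivalent:

- (a) $f(\pi(F_1),\dots,\pi(F_s))=0$ under every interpretation;
- (b) $f(P_{F_1},\dots,P_{F_s})$ is the zero polynomial;
- (c) $f(q(F_1),\dots,q(F_s))=0$ for every $q$ obeying the three axioms.

In particular, $\overline{\mathcal M}=\overline{\mathcal E}$.

Condition (b) is a finite test that involves no hidden state-space. It applies equally to constraints on conditional distributions, after clearing denominators.

The definition of $\mathcal E$ uses patterns whose probabilities may not be identifiable. The second theorem dispenses with them.

**Theorem 5.2.** Suppose that the design is full.

(a) If it is coherent, then
$$\overline{\mathcal M}=\overline{\mathcal N^*}.$$
Moreover $\mathcal N^*$ is a curved exponential family. Its dimension is the number of isomorphism classes of patterns $F_{S,x}$ with $S$ intrinsic and $x_h\neq0$ for all $h\in H(S)$.

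(b) Suppose instead that any two vertices in the same district of $\mathcal G$ are joined by a bidirected edge. Then the polynomials $P_{F_{S,x}}$, indexed by the coordinates, form an affine map. If $\Lambda$ is its image, then $\{p\in\mathcal N(\mathcal G):\varphi(p)\in\Lambda\}$ is a curved exponential family of dimension $\dim\Lambda$, with the same Zariski closure as $\mathcal M$.

In the free design a matching fixes every vertex and every row. So $S=S'$, and $x$ agrees with $x'$ on $T(S)$. The design is therefore coherent, and (3) follows from (N1). Part (a) then reads $\overline{\mathcal M}=\overline{\mathcal N(\mathcal G)}$, which is Evans's theorem. Our proof does not use that theorem.

### Idea of the proof

We cannot vary the mechanism at one vertex alone. We can, however, split the hidden state-space into blocks and vary the mechanisms on one block alone. We arrange that a connected pattern receives no contribution from configurations that meet two blocks, so the contributions of the blocks add. This turns linear independence into algebraic independence.

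### Independence of basic patterns

**Proposition 5.3.** Let $B_1,\dots,B_m$ be pairwise non-isomorphic basic patterns, each with at most $\ell$ hidden nodes, where $\ell\geq1$. Let $|\Omega|=m\ell+1$. Then no non-zero polynomial vanishes at $(\pi(B_1),\dots,\pi(B_m))$ for all strictly positive interpretations on $\Omega$.

*Proof.* A **weighting** $w$ of a finite set $A$ is a collection of real numbers $w_\mu(o\mid\alpha)$. Here $\alpha$ is a $\Sigma_\mu$-orbit in $A^{r(\mu)}$. If $\mu$ is hidden then $o\in A$, and if $\mu$ is visible then $o$ is a non-reference output. No normalization is imposed. For a basic pattern $B$, put

$$h_B(w)=\sum_{\psi}\ \prod_{i\text{ hidden}}w_{\mu_i}\big(\psi(i)\mid\psi(\arg i)\big)\prod_{i\text{ visible}}w_{\mu_i}\big(o_i\mid\psi(\arg i)\big),$$

where $\psi$ ranges over all maps from the hidden nodes of $B$ to $A$. Write $h=(h_{B_1},\dots,h_{B_m})$.

*Step 1: if $|A|=\ell$, the polynomials $h_{B_j}$ are linearly independent.* Take the monomial given by $B_j$ and an injective $\psi$. Suppose that it is also given by $B_k$ and some $\psi'$.

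Pairing equal factors yields a bijection $\sigma$ from the nodes of $B_j$ to those of $B_k$. It preserves mechanisms and visible outputs, and $\psi'\circ\sigma=\psi$ on hidden nodes. Thus $\psi'$ is injective. Paired factors have the same orbit of arguments, so $\sigma$ also preserves argument lists. Hence $B_j\cong B_k$ and $j=k$.

Each $h_{B_j}$ therefore contains, with a positive coefficient, a monomial found in none of the others.

*Step 2: if $|A|=\ell$, the images of the derivatives $dh_w$, over all $w$, span $\mathbb R^m$.* Otherwise some non-trivial linear combination of the $h_{B_j}$ has zero gradient everywhere. It vanishes at $w=0$, so it is identically zero, contrary to Step 1. We can thus choose $m$ weightings $w^1,\dots,w^m$ at which the images of the derivatives together span $\mathbb R^m$.

*Step 3: adding blocks.* Now let $A$ be the disjoint union of $m$ sets $A_1,\dots,A_m$ of size $\ell$. Given weightings $v^k$ of $A_k$, define a weighting $v$ of $A$ as follows.

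- An entry whose hidden states, arguments and output alike, all lie in $A_k$ is copied from $v^k$.
- An entry that involves two different blocks is zero.
- An entry that involves no hidden state is the sum of the corresponding entries of the $v^k$.

If a basic pattern has a hidden node, then by connectedness only maps $\psi$ into a single block contribute. If it has none, then it is a single visible node. In both cases
$$h(v)=h(v^1)+\dots+h(v^m).$$
The weighting $v$ is linear in $(v^1,\dots,v^m)$. Taking $v^k=w^k$ shows that the Jacobian of $h$ has rank $m$ at some weighting of $A$. Some minor of order $m$ is then a non-zero polynomial, so the rank is $m$ on a dense open set of weightings.

*Step 4: normalizing.* Let $\Omega=A\cup\{*\}$, and let $w$ be a weighting of $A$ with sufficiently small positive entries. When all arguments lie in $A$, put $\theta_\mu(o\mid\alpha)=w_\mu(o\mid\alpha)$, and give the remaining mass to $*$ or to the reference output, as appropriate. When some argument is $*$, give all the mass to $*$ or to the reference output. This is an interpretation.

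In a basic pattern, every hidden node has a directed path to a visible node. If the hidden node takes the value $*$, then that visible node produces its reference output, which is not its stated output. Hence $\pi(B_j)=h_{B_j}(w)$ for all $j$.

By Step 3, the vectors $(\pi(B_j))_j$ obtained in this way cover a non-empty open subset of $\mathbb R^m$. Strictly positive interpretations are dense among all interpretations on $\Omega$. A polynomial that vanishes for all of them therefore vanishes on this open set, and so is zero. ∎

### Proof of Theorem 5.1

Suppose (a) holds. By Lemma 3.2, the polynomial $f(P_{F_1},\dots,P_{F_s})$ vanishes at $\xi_B=\pi(B)$ under every interpretation. It involves finitely many indeterminates, so it is zero by Proposition 5.3. This gives (b). Lemma 3.2 shows that (b) implies (c), and (c) implies (a) because $\pi$ obeys the axioms.

Applying this to the patterns $F_x$ shows that the same polynomials vanish on $\mathcal M$ and on $\mathcal E$. ∎

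### Proof of Theorem 5.2

In both parts, let $\Lambda$ be the image of the map $\xi\mapsto(P_{F_{S,x}}(\xi))$, with $(S,x)$ ranging over the coordinates. We first show that $\Lambda$ is an affine space.

*The coherent case.* Let $F=F_{S,x}$ correspond to a coordinate. It is connected, and each of its hidden nodes is an argument. The terms of (2) with $J=I$ therefore form a linear form
$$L_F=(-1)^{|I|}\sum_o\xi_{F^{I,o}}.$$
This is non-zero, since $d_v\ge2$ and all its terms have the same sign. The other terms of $P_F$ involve only patterns with fewer nodes than $F$.

Suppose that an indeterminate occurs in both $L_F$ and $L_{F'}$, where $F'$ also corresponds to a coordinate. Then there is an isomorphism $\sigma$ from some $F^{I,o}$ to some $F'^{\,I',o'}$, and $\sigma$ is a matching from $F$ to $F'$. By coherence it preserves the outputs of non-heads, and takes heads to heads. Heads have non-zero outputs, which are not altered in forming $F^{I,o}$ and $F'^{\,I',o'}$. So $\sigma$ preserves these outputs too, and $F\cong F'$.

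Choose one indeterminate of $L_F$ for each isomorphism class of coordinate patterns, and set all other indeterminates to zero. The chosen indeterminate for $F$ occurs in no $P_{F'}$ for which $F'\not\cong F$ has at most as many nodes as $F$. Working in order of increasing size, we can thus give the classes arbitrary values. Isomorphic patterns have the same polynomial (2), so

$$\Lambda=\{\lambda:\ \lambda_{S,x}=\lambda_{S',x'}\text{ whenever }F_{S,x}\cong F_{S',x'}\}.\tag{4}$$

Its dimension is the number of classes.

*The case of complete districts.* If $F=F_{S,x}$, then each $F^{J,o}$ has node set $\widehat R$ for some $R\subseteq S$. By hypothesis $R$ is empty or has one district. Every product in (2) therefore has at most one factor, and the map is affine.

*Conclusion in both cases.* By Lemma 3.2, the coordinates of every interpretation lie in $\Lambda$. Let $\Lambda_0$ consist of those arising from strictly positive interpretations on finite spaces. By Proposition 5.3,

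$$\text{every polynomial that vanishes on }\Lambda_0\text{ vanishes on }\Lambda.\tag{5}$$

The system $\Psi(\lambda)$ of Lemma 4.1 has coordinates $\lambda$. It satisfies (N1)–(N3) for $\lambda\in\Lambda_0$, and hence, by (5), for all $\lambda\in\Lambda$. Let $\Lambda^+$ be the relatively open subset of $\Lambda$ on which this system is positive; it contains $\Lambda_0$. Lemma 4.1 now gives
$$\mathcal N_\Lambda:=\{p\in\mathcal N(\mathcal G):\varphi(p)\in\Lambda\}=\Psi_V(\Lambda^+).$$

On $\Lambda^+$ the polynomial map $\Psi_V$ has the smooth left inverse $\varphi$, so it is an embedding. Thus $\mathcal N_\Lambda$ is a submanifold of the open simplex, that is, a curved exponential family, of dimension $\dim\Lambda$.

Both $\mathcal M$ and $\mathcal N_\Lambda$ contain $\Psi_V(\Lambda_0)$ and are contained in $\Psi_V(\Lambda)$. By (5), these last two sets have the same Zariski closure. Hence $\overline{\mathcal M}=\overline{\mathcal N_\Lambda}$, which proves (b).

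In the coherent case, (4) gives $\mathcal N^*\subseteq\mathcal N_\Lambda$. Conversely, all the identities (3) hold for $\Psi(\lambda)$ when $\lambda\in\Lambda_0$, and so by (5) when $\lambda\in\Lambda$. Therefore $\mathcal N^*=\mathcal N_\Lambda$, which proves (a). ∎

## 6 Examples

All designs in this section are full.

### The Verma graph

In Example 1.1 the intrinsic sets are the four singletons and $\{2,4\}$. All their members are heads, so the design is coherent. With $f=g$, the identities (3) are (1) and its margins.

There is one class of coordinates for $\{1\}$, and there are two for $\{3\}$. The sets $\{2\}$ and $\{4\}$ share two classes. The set $\{2,4\}$ has three, one for each unordered pair of treatments. The dimension is $1+2+2+3=8$.

### Time series

Let the vertices be a finite set of pairs $(i,t)$ with $t\in\mathbb Z$, where each series $i$ is either observed or hidden. The parents of $(i,t)$ are those vertices $(j,t-s)$ that are present, for a list of pairs $(j,s)$ depending only on $i$. Call a vertex **regular** if all of these are present. The regular vertices of each series share a table, and every other vertex has its own.

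**Corollary 6.1.** Every such design is coherent. Its equality constraints are the nested constraints, together with equality of $q_S$ and $q_{S+\delta}$ under translation of their arguments. Here $S$ and $S+\delta$ range over intrinsic sets for which all vertices of $\widehat S$ and $\widehat{S+\delta}$ are regular.

*Proof.* A matching $\sigma$ moves each vertex $a$ within its series, by some amount $\delta(a)$, and it fixes irregular vertices. It preserves argument lists, so $\delta(u)=\delta(a)$ whenever $u$ is a hidden parent of $a$. The pattern is connected, so $\delta$ is constant. If $\delta\ne0$, all the vertices involved are regular.

Let $v\in S$ be a non-head, say the $k$th observed parent of $a\in\widehat S$. Then $\sigma(v)$ is the $k$th observed parent of $\sigma(a)$, so it is not a head. The nodes $a$ and $\sigma(a)$ have the same mechanism, so $x'_{\sigma(v)}=x_v$. The design is thus coherent, and the isomorphisms in (3) are the stated translations. ∎

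For instance, take binary treatments and responses $X_1\to Y_1\to X_2\to\dots\to Y_n$, with $n\ge2$. Let $Y_t$ also depend on $U_{t-1}$ and $U_t$, where $U_0,\dots,U_n$ are hidden roots. The treatments contribute three classes of coordinates, and runs of $k$ consecutive responses contribute $2^k$. The time-homogeneous model therefore has dimension exactly $2^{n+1}+1$.

### Plate models

Let each vertex be a pair $(\tau,\mathbf i)$, where $\tau$ is a type and $\mathbf i$ is a tuple of distinct units. Its parents have prescribed types and are indexed by prescribed sub-tuples of $\mathbf i$, the prescription depending only on $\tau$. Vertices of the same type share a table.

The model has **unit effects** if one type consists of hidden roots $U_j$, one for each unit, and the following holds. Every other vertex $(\tau,\mathbf i)$ that is hidden, or has a hidden parent, has $U_j$ as a parent for each $j$ in $\mathbf i$.

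**Corollary 6.2.** A plate model with unit effects is coherent. Its equality constraints are the nested constraints, together with equality of intrinsic kernels that differ by a relabelling of units.

*Proof.* Suppose that $S$ is a single vertex without hidden parents. That vertex is a head, and a matching takes it to a vertex of the same type.

Otherwise $\widehat S$ contains $U_j$ for every unit $j$ that appears in it. A matching sends $U_j$ to $U_{\rho(j)}$, for some injection $\rho$. It preserves types and argument lists, so it sends $(\tau,\mathbf i)$ to $(\tau,\rho\mathbf i)$. The second paragraph of the previous proof now applies, with relabellings in place of translations. ∎

### Symmetric networks

Suppose that the hidden vertices are roots. Let a finite group $\Gamma$ act on $\mathcal D$ by automorphisms that preserve $V$ and the state-spaces, and suppose that it acts freely on $U$.

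Every acyclic directed mixed graph, with any group of its symmetries, arises in this way. Choose one edge $e$ from each orbit of bidirected edges, and for each $\gamma\in\Gamma$ add a hidden root whose children are the ends of $\gamma e$.

Call a network **symmetric** if each $\gamma$ carries the conditional distribution at every vertex $a$ to the one at $\gamma a$.

**Corollary 6.3.** The margins of symmetric networks have the same Zariski closure as the $\Gamma$-invariant members of $\mathcal N(\mathcal G)$.

*Proof.* Use one mechanism for each orbit of rows. Order the hidden parents in one row of the orbit, transport this list by $\Gamma$, and let $\Sigma_\mu$ be the group induced by the stabilizer of that row. The interpretations of this design are exactly the symmetric networks.

Let $\sigma$ be a matching from $F_{S,x}$ to $F_{S',x'}$. For each $v\in S$, some $\gamma_v\in\Gamma$ takes the row of $v$ to the row of $\sigma(v)$ and agrees with $\sigma$ on the hidden parents of $v$. If $v$ and $w$ have a common hidden parent, then $\gamma_v=\gamma_w$, because the action on $U$ is free. As $S$ is connected, all the $\gamma_v$ equal a single $\gamma$. Then $S'=\gamma S$ and $x'_{\gamma w}=x_w$ for all $w\in T(S)$, so the design is coherent.

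The identities (3) now read $q_S(x)=q_{\gamma S}(\gamma x)$. By (N3) they imply that $p$ is invariant. Conversely, if $p\in\mathcal N(\mathcal G)$ is invariant, then $q_{\gamma R}(\gamma x)$ is another positive system for $p$. By Lemma 4.1 it equals $q_R(x)$. So $\mathcal N^*$ is the invariant part of $\mathcal N(\mathcal G)$, and Theorem 5.2(a) applies. ∎

## 7 Without Coherence

The hypothesis of Theorem 5.2(a) cannot be dropped.

**Example 7.1.** Two people have instruments $Z_i\in\{0,1,2\}$, binary treatments $X_i$ and binary outcomes $Y_i$, with $Z_i\to X_i\to Y_i$. One hidden root $U$ is a parent of both treatments and both outcomes. The two people share their tables. Put

$$r(z,z')=P(X_1=1,\,X_2=0,\,Y_1=Y_2=1\mid Z_1=z,\,Z_2=z').$$

Let $e_z(U)$ be the probability of treatment when the instrument is $z$. Let $g(U)$ be the product of the probabilities of outcome 1 under the two treatments. Then $r(z,z')=\mathbb E[e_z(1-e_{z'})g]$, so $r(z,z')-r(z',z)=\mathbb E[e_zg]-\mathbb E[e_{z'}g]$. Summing around a cycle gives

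$$r(0,1)+r(1,2)+r(2,0)=r(1,0)+r(2,1)+r(0,2).\tag{6}$$

This constraint fails on $\mathcal N^*$. Start from the uniform distribution, and let $S=\{X_1,Y_1,X_2,Y_2\}$. For small $\varepsilon>0$, add $\varepsilon(-1)^{y_1+y_2}$ to $q_S$ whenever $\{(z_1,x_1),(z_2,x_2)\}=\{(0,1),(1,0)\}$.

The added term vanishes on summing over either head, $Y_1$ or $Y_2$, so the new distribution is nested. The term depends only on the isomorphism class of the pattern, so (3) holds. But it changes $r(0,1)$ and no other term of (6).

Theorem 5.2(b) does apply here. It shows that all the constraints beyond the nested ones are affine in the coordinates, and can be found by linear algebra.

For general designs the constraints can be much more varied.

**Proposition 7.2.** Let $\mathcal Z$ be the Zariski closure of the image of any map whose components are non-constant monomials in $\alpha_1,\dots,\alpha_r$. There is a design with binary observed variables for which $\overline{\mathcal M}$ is isomorphic to $\mathcal Z\times\mathbb R^n$, for some $n$.

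*Proof.* All hidden vertices will be roots with a common mechanism. Take binary mechanisms $\mu_1,\dots,\mu_r$ with one argument each, and let $\alpha_i$ be the probability that $\mu_i$ outputs 1.

For each monomial $\alpha_{i_1}\cdots\alpha_{i_k}$, build a separate component of $\mathcal D$. It has hidden vertices $U_1,\dots,U_k$ and observed vertices $W,R_1,\dots,R_k$. The vertex $W$ has a new binary mechanism, with arguments $U_1,\dots,U_k$ and trivial group. Test $j$ applies $\mu_{i_j}$ to $U_j$. The vertices $R_1,\dots,R_k$ perform the tests in increasing order if $W=0$, and in decreasing order if $W=1$. After the first output 0, the remaining $R_j$ are 0 deterministically.

The distribution of this component is in affine bijection with the numbers
$$a_j=P(W=0,\,R_1=\dots=R_j=1),\quad 0\le j\le k,$$
$$b_j=P(W=1,\,R_1=\dots=R_j=1),\quad 1\le j\le k.$$
Let $\xi_J$ correspond to the basic pattern in which $W$ and the tests in $J$ all output 1. Then
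$$a_j=\alpha_{i_1}\cdots\alpha_{i_j}-\xi_{\{1,\dots,j\}},\qquad b_j=\xi_{\{k-j+1,\dots,k\}}.$$

So $a_k+b_k$ is the given monomial, while $a_0,\dots,a_{k-1},b_1,\dots,b_k$ involve $2k$ different $\xi_J$. By Proposition 5.3, the $\alpha_i$ and the $\xi_J$ of all the components are algebraically independent. The margins of the components therefore have Zariski closure $\mathcal Z\times\mathbb R^n$, up to an affine change of coordinates. The joint distribution is the product of these margins, and marginalization inverts the product map. ∎

## 8 Summary

We have shown that:

- ancestrality, factorization and copying generate every polynomial constraint on a discrete margin, under any sharing of mechanisms, context-specific independences and structural zeros;
- for coherent designs, it is enough to equate copies among the kernels of the nested model, and the result is a curved exponential family of known dimension;
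- for full designs with complete districts, affine constraints on the nested coordinates are enough;
- for general designs, the relations among any list of monomials can appear as constraints.

### Open questions

Coherence is sufficient for $\overline{\mathcal M}=\overline{\mathcal N^*}$. Is there a combinatorial condition that is also necessary?

For general designs, Theorem 5.1 gives a parameterization and a test for each proposed constraint, but a list of generators still requires elimination. For which other designs can this be avoided?

Finitely many hidden states suffice to reach the Zariski closure. For which designs is $\mathcal M$ itself semi-algebraic?

## References

Boutilier, Friedman, Goldszmidt and Koller. Context-specific independence in Bayesian networks. *UAI*, 1996.

Drton and Richardson. Binary models for marginal independence. *JRSS-B*, 2008.

Duarte and Görgen. Equations defining probability tree models. *J. Symbolic Comput.*, 2020.

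Erdős, Lovász and Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.

Evans. Constraints on marginalized DAGs and their uses. Algebraic Statistics Workshop, NIMS, 2014.

Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.

Evans and Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.

Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. *Ann. Statist.*, 2024.

Lauritzen, Rinaldo and Sadeghi. Random networks, graphical models and exchangeability. *JRSS-B*, 2018.

Lovász. *Large Networks and Graph Limits*. AMS, 2012.

Richardson, Evans, Robins and Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023.

Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling*, 1986.

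Rosset, Gisin and Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.

Tian and Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

Verma and Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

Whitney. The coloring of graphs. *Ann. of Math.*, 1932.

Wolfe, Spekkens and Fritz. The inflation technique for causal inference with latent variables. *J. Causal Inference*, 2019.
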